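# Agnostic Online Learning from the Binomial Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Pál and Shalev-Shwartz [2009] proved that the Littlestone dimension governs regret in agnostic online classification. Their upper bound simulates a realizable learner many times, shows that one simulation imitates the best hypothesis, and aggregates the simulations as experts. We give a direct proof, with the same constant, that needs neither a realizable learner nor a pool of experts. It follows a single sum over the subsequences of the data. Pascal's rule bounds the sum from above, and the binomial theorem bounds it from below. We also prove the lower bound by an explicit labeling rule, without Khinchine's inequality.

## 1 Introduction

This paper gives a short proof of the basic regret theorem for online classification. On each of $T$ rounds a learner sees an instance $\mathbf{x}_t\in\mathcal{X}$, makes a randomized prediction $\hat y_t\in\{0,1\}$, and is then shown the label $y_t$. The examples are arbitrary, but do not depend on the learner's coin tosses. The learner's *regret* is its expected number of mistakes minus the number made by the best member of a known class $\mathcal{H}\subseteq\{0,1\}^{\mathcal{X}}$.

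Littlestone [1988] treated the case in which some hypothesis never errs. His Standard Optimal Algorithm (SOA) then makes at most $d=\mathrm{Ldim}(\mathcal{H})$ mistakes. For arbitrary labels, Ben-David et al. [2009] placed the optimal regret between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\ln T})$. Their upper bound argument is also the textbook one [Shalev-Shwartz and Ben-David, 2014, Chapter 21]. It has four steps:

1. Prove the mistake bound of SOA.
2. Build an expert for each possible set of mistake rounds.
3. Show that every hypothesis is imitated by one of these experts.
4. Apply the regret theorem for weighted majority [Littlestone and Warmuth, 1994].

The later proofs known to us also construct a cover of the class. Rakhlin et al. [2010] combine a cover with minimax duality. Hanneke et al. [2023] train their experts on small subsets of the true examples and examine only the rounds on which the comparator is right, at an additive cost of $d$. Attias et al. [2026] reproduce the original algorithm by grouping its experts, and count the groups with binomial sums. Alon et al. [2021] remove the logarithm by a considerably longer argument based on fractional covers and chaining. Ashkezari and Ben-David [2026] extend that result to arbitrary label spaces, using geometric priors on subsets of the examples.

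Our proof drops the first three steps. We give a weight to every subsequence of the past examples and run the potential argument of the fourth step directly on these weights. There is no good expert to find. If a hypothesis is right on a set $G$ of rounds, then *every* subset of $G$ is realizable, and the binomial theorem adds up their contributions.

Several ingredients are borrowed. Restricting attention to $G$ is the idea of Hanneke et al. [2023]. Weighted copies of a learner that branch according to whether an example is trusted appear in Cesa-Bianchi et al. [1996] and Auer and Long [1999], and our subsequences can be read as such branches. These three papers are the closest to ours. Daniely and Helbertal [2013] sum a function of the Littlestone dimension over a family of version spaces. Our use of Pascal's rule is the inductive step of the Sauer–Shelah lemma for trees [Rakhlin et al., 2010]. What we believe to be new is the potential (5), which combines these ideas so that no cover is needed.

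### 1.1 Outline of the Results

Throughout, $\mathcal{H}$ is nonempty and $d=\mathrm{Ldim}(\mathcal{H})<\infty$. We write $\binom{n}{\le k}=\sum_{i=0}^k\binom ni$, which is $0$ for $k=-1$, and put

$$N=\min\left\{|\mathcal{H}|,\ \binom{T}{\le d}\right\}.$$

**Theorem 1.** *For every $T\ge1$ there is a learner such that, for all sequences of $T$ examples and all $h\in\mathcal{H}$,*

$$\mathbb{E}\sum_{t=1}^T|\hat y_t-y_t|-\sum_{t=1}^T|h(\mathbf{x}_t)-y_t|\ \le\ \sqrt{\tfrac12\,T\ln N}. \tag{1}$$

*Conversely, every learner has regret at least $\frac14\sqrt{\min\{d,T\}\,T}$ on some sequence of $T$ examples.*

Bound (1) is exactly what the argument of Ben-David et al. [2009] establishes. Their Theorem 1 states it with $T^d$ in place of $\binom{T}{\le d}$, and we prove that form too.

**Theorem 2.** *For $T\ge2$, some learner has regret at most $\sqrt{\frac12\,T\min\{\ln|\mathcal{H}|,\ d\ln T\}}$.*

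The restriction $T\ge 2$ is necessary, since for $T=1$ any class with two hypotheses forces regret $1/2$. Theorem 1 is proved in Section 3. Theorem 2 follows from it at once unless $d=1$. That boundary case is not covered by the original proof either, and we settle it in Section 4. None of our proofs relies on an outside result.

## 2 Background: The Littlestone Dimension

For a sequence $A$ of examples and a class $V$, let $V_A$ be the set of hypotheses in $V$ that agree with all of $A$. We write $A+(\mathbf{x},y)$ for $A$ with one more example appended.

Take a complete binary tree with an instance at each internal node, and mark the two edges leaving each such node $0$ and $1$. Every root-to-leaf path then spells a sequence $A$ of examples.

**Definition 3.** *A class $V$ shatters the tree if $V_A\neq\emptyset$ for each such path $A$. The largest depth of a tree shattered by $V$ is $\mathrm{Ldim}(V)$, with $\mathrm{Ldim}(\emptyset)=-1$.*

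We need only one observation, due to Littlestone. If $V\ne\emptyset$ has finite dimension, then for every $\mathbf{x}$,

$$\min_{y\in\{0,1\}}\mathrm{Ldim}\big(V_{(\mathbf{x},y)}\big)\le\mathrm{Ldim}(V)-1. \tag{2}$$

Otherwise both subclasses shatter trees of depth $\mathrm{Ldim}(V)$, and joining them under a root $\mathbf{x}$ gives a deeper tree shattered by $V$.

## 3 Regret Bounds for Arbitrary Labels

### 3.1 From Finite Classes to Subsequences

We identify a set $A\subseteq[t]=\{1,\dots,t\}$ of rounds with the corresponding subsequence of examples. For motivation, let $\mathcal{H}$ be finite and expand the potential of weighted majority:

$$\sum_{h\in\mathcal{H}}(1+\lambda)^{|\{s\le t\,:\,h(\mathbf{x}_s)=y_s\}|}=\sum_{A\subseteq[t]}\lambda^{|A|}\,|\mathcal{H}_A|.$$

On the right, the class enters only through the sizes $|\mathcal{H}_A|$, so we are free to measure size differently. For sequences $A$ of at most $T$ examples, define

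$$w(A)=\binom{T-|A|}{\le\mathrm{Ldim}(\mathcal{H}_A)}.$$

If $|\mathcal{H}|<\binom{T}{\le d}$, keep $w(A)=|\mathcal{H}_A|$ instead. In both cases $w\ge 0$, $w(\emptyset)=N$, and

$$w(A)\ge1\quad\text{if }\mathcal{H}_A\ne\emptyset, \tag{3}$$

$$w(A+(\mathbf{x},0))+w(A+(\mathbf{x},1))\le w(A)\quad\text{if }|A|<T. \tag{4}$$

Only (4) for the binomial weight needs a check. If $\mathcal{H}_A=\emptyset$, all three terms vanish. Otherwise let $k=\mathrm{Ldim}(\mathcal{H}_A)$ and $n=T-|A|$. Neither extension has dimension above $k$, so by (2) and Pascal's rule the left side is at most $\binom{n-1}{\le k}+\binom{n-1}{\le k-1}=\binom{n}{\le k}$.

### 3.2 The Upper Bound

Fix $\lambda>0$. Our potential is

$$Z_t=\sum_{A\subseteq[t]}\lambda^{|A|}\,w(A),\qquad Z_0=N. \tag{5}$$

---

**Algorithm 1** Prediction by Subsequences

**input:** class $\mathcal{H}$; horizon $T$; parameter $\lambda>0$
**for** $t=1,\dots,T$
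&emsp;observe $\mathbf{x}_t$
&emsp;for $y\in\{0,1\}$ set $Q_t(y)=\sum_{A\subseteq[t-1]}\lambda^{|A|}\,w(A+(\mathbf{x}_t,y))$
&emsp;predict $1$ with probability $Q_t(1)/Z_{t-1}$, and $0$ otherwise
&emsp;observe $y_t$

---

By (4), $Q_t(0)+Q_t(1)\le Z_{t-1}$. The algorithm is therefore well defined, and it predicts each label $y$ with probability at least $Q_t(y)/Z_{t-1}$.

**Lemma 4.** *Let $p_t=\Pr[\hat y_t=y_t]$, and let $G$ be the set of rounds on which a hypothesis $h\in\mathcal{H}$ is right. Then*

$$(1+\lambda)^{|G|}\ \le\ Z_T\ \le\ N\prod_{t=1}^T(1+\lambda p_t).$$

*Proof.* Every $A\subseteq G$ has $h\in\mathcal{H}_A$, so (3) gives $Z_T\ge\sum_{A\subseteq G}\lambda^{|A|}=(1+\lambda)^{|G|}$. Splitting (5) according to whether $t\in A$ gives $Z_t=Z_{t-1}+\lambda Q_t(y_t)\le Z_{t-1}(1+\lambda p_t)$. ■

*Proof of (1).* If $N=1$, then $\mathcal{H}$ has a single member and the learner follows it. Otherwise write $1+\lambda=e^\eta$. For $p\in[0,1]$, the function $f(\eta)=\ln(1-p+pe^\eta)$ has $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le\frac14$. This gives Hoeffding's estimate $\ln(1+\lambda p)\le\eta p+\eta^2/8$. Taking logarithms in Lemma 4, we obtain

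$$|G|-\sum_{t=1}^Tp_t\ \le\ \frac{\ln N}{\eta}+\frac{\eta T}{8}. \tag{6}$$

The left side equals the left side of (1). Choose $\eta=\sqrt{8\ln N/T}$. ■

### 3.3 The Lower Bound

As in Ben-David et al. [2009], we descend a shattered tree and repeat each instance several times. They draw the labels at random and apply Khinchine's inequality. We choose the labels by a threshold rule, and the resulting sum telescopes.

*Proof of the second part of Theorem 1.* The case $d=0$ is trivial, and if $d>T$ we use only the top $T$ levels of the tree. So assume $1\le d\le T$, and let $k=\lfloor\sqrt{T/d}\rfloor\ge1$. Fix a learner. The probability $a_t=\Pr[\hat y_t=1]$ is determined by the earlier examples and $\mathbf{x}_t$, so the following sequence can be built before play begins.

Start at the root of a shattered tree of depth $d$, with a counter $c=0$. On each round, present the instance at the current node. Set $y_t=1$ if $a_t\le\frac12+\frac{c}{2k}$ and $y_t=0$ otherwise, and add $s=2y_t-1$ to $c$. When $|c|$ reaches $k$, follow the edge marked with the majority label of this visit and reset $c$ to $0$. Stop at a leaf or when time runs out.

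Since the tree is shattered, some $h\in\mathcal{H}$ agrees with a majority label at every visited node. Label any remaining rounds by $h$. These rounds add nonnegative regret against $h$.

On a round that starts with counter value $c$, the learner errs with probability at least

$$\frac12-\frac{sc}{2k}=\frac12+\frac{1+c^2-(c+s)^2}{4k}.$$

Consider a visit that lasts $n$ rounds and ends with counter value $c$. The learner makes at least $\frac n2+\frac{n-c^2}{4k}$ expected mistakes during it, while $h$ makes $\frac{n-|c|}2$. Since $|c|\le k$, the visit contributes regret at least

$$\frac{n}{4k}+\frac{|c|}{4}.$$

If a leaf is reached, all $d$ visits have $n\ge|c|=k$, and the total is at least $d(k+1)/4$. Otherwise the visits fill all $T$ rounds, and the total is at least $T/(4k)$. Both quantities are at least $\frac14\sqrt{dT}$. ■

This completes the proof of Theorem 1.

## 4 The Bound in Its Original Form

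We now prove Theorem 2. For $T,d\ge2$, sending a tuple in $[T]^d$ to its set of entries covers all nonempty sets of size at most $d$ and is not injective. Hence $\binom{T}{\le d}\le T^d$. The same inequality holds for $d=0$, so Theorem 1 implies Theorem 2 when $d\neq1$.

For $d=1$ we have $\binom{T}{\le1}=T+1$, so inequality (7) of Ben-David et al. [2009] is off by one. The only purpose of the next lemma is to replace $\ln(T+1)$ by $\ln T$ in this case. Together with the $\ln|\mathcal{H}|$ bound in (1), it finishes the proof. Its learner is a discrete form of online gradient descent [Zinkevich, 2003].

**Lemma 5.** *If $d=1$ and $T\ge2$, some learner has regret at most $\sqrt{\frac12T\ln T}$.*

*Proof.* A class of dimension at most $0$ has at most one member. By (2), we may therefore rename the labels of each instance so that at most one hypothesis, its *owner*, labels it $1$. On instances without an owner we predict $0$, which adds no regret.

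Suppose $T\ge3$ and fix an integer $k\ge1$. Give each hypothesis a counter in $\{0,\dots,k-1\}$, initially $0$. When the owner of $\mathbf{x}_t$ has counter $c$, predict $1$ with probability $a=(c+\frac12)/k$. Then add $s=2y_t-1$ to that counter, unless it would leave its range.

Fix a comparator $h$. Let $b=1$ if $h$ is the owner and $b=0$ otherwise, and put $F_b(c)=bc-\frac{c(c+1)}{2k}$. The regret of the round is

$$s(b-a)=F_b(c+s)-F_b(c)+\frac1{2k}.$$

Since $F_b(-1)\le F_b(0)$ and $F_b(k)\le F_b(k-1)$, replacing $c+s$ by the new counter value gives an upper bound. Now telescope for each owner, using $F_b(0)=0$ and the bounds $F_0\le0$ and $F_1\le F_1(k-1)=\frac{k-1}2$ on the range of the counters. The total regret is at most $\frac{k-1}2+\frac T{2k}$.

For $T\ge8$, take $k=\lceil\sqrt T\rceil$. The regret is at most $\sqrt T$, which suffices because $\ln 8>2$. For $3\le T\le7$, take $k=2$. The regret is at most $(T+2)/4$, and $(T+2)^2\le8T\ln T$ for these five values.

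Finally, let $T=2$. If $\mathbf{x}_1$ has an owner, predict $1$ with probability $\frac14$. In round two, follow that owner if it exists and $y_1=1$, and otherwise toss a fair coin. In the first case the regret is $\frac34$ against the owner and at most $-\frac14+1$ against any other hypothesis. In the second case it is at most $\frac14+\frac12$. As $\frac34<\sqrt{\ln2}$, the lemma follows. ■

## 5 Extensions and Discussion

Lemma 4 also covers the other settings of Ben-David et al. [2009], with $\ln N$ as the complexity term. Below, $N>1$ and $e^\eta=1+\lambda$.

**Small losses.** Let $M$ be the learner's expected number of mistakes, and suppose that $h$ errs at most $M^\star$ times, where $M^\star>0$. Insert $\ln(1+\lambda p)\le\eta-(1-e^{-\eta})(1-p)$ into Lemma 4 and use $\eta\le\sinh\eta$. This gives

$$M\le\frac{\eta M^\star+\ln N}{1-e^{-\eta}}\le\Big(1+\frac\lambda2\Big)M^\star+\Big(1+\frac1\lambda\Big)\ln N.$$

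For $\lambda=\sqrt{2\ln N/M^\star}$, the right side is $M^\star+\sqrt{2M^\star\ln N}+\ln N$.

**Bounded stochastic noise.** Suppose each label $h(\mathbf{x}_t)$ is flipped independently with probability at most $\gamma\in(0,\frac12)$. Let $v_t$ be the probability, given the earlier labels, that $\hat y_t\ne h(\mathbf{x}_t)$. After dividing Lemma 4 by $e^{\eta|G|}$, the factor of round $t$ is $1+v_t(e^{-\eta}-1)$ if the label is clean and $1+v_t(e^{\eta}-1)$ if it is flipped. Take logarithms, apply $\ln(1+u)\le u$, and take expectations with $e^{2\eta}=(1-\gamma)/\gamma$. The result is

$$\mathbb{E}\sum_{t=1}^T v_t\le\frac{\ln N}{1-2\sqrt{\gamma(1-\gamma)}}.$$

**Margins.** For real-valued hypotheses, let "agrees with an example" mean "classifies it correctly with margin at least $\mu$". Definition 3 then gives the margin-based dimension. Statements (2)–(4), Lemma 4 and (6) hold with the same proofs.

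**Comparison with exact covers.** For the class of sets of size at most $d$ in an infinite domain, any pool that imitates every hypothesis needs $\binom{T}{\le d}$ experts. Our potential is not bound by this count, because short subsequences carry most of the binomial sum.

To see this, replace $T$ by $n=\lfloor2\lambda T\rfloor$ in the binomial weight, and put $w(A)=0$ for $|A|>n$. Inequality (4) still holds. By Markov's inequality, the sets of size at most $n$ contribute at least half of $\sum_{A\subseteq G}\lambda^{|A|}$. So (6) holds with $2\binom{n}{\le d}$ in place of $N$. For fixed $d\ge1$, the choice $\eta=2\sqrt{d\ln T/T}$ gives regret at most $(\frac12+o(1))\sqrt{dT\ln T}$, which improves the original constant by a factor of $\sqrt2$.

**Open question.** Our argument does not reach the optimal $O(\sqrt{dT})$ rate of Alon et al. [2021]. Is there an equally short potential argument that does?
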